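# The Cost of Almost Perfect Navigation in Spaces of Constant Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nash equilibria of the navigation game of Gulyás, Bíró, Kőrösi, Rétvári and Krioukov are the cheapest directed networks in which every node can navigate to every other. We ask how much cheaper a network can be if a vanishing fraction of pairs may fail. For large point sets without distance ties in Euclidean, spherical or hyperbolic space of fixed dimension, an average of $3+o(1)$ links per node suffices for greedy routing. From dimension three on, the constant 3 is optimal in the worst case. If any distance-decreasing path may be used, the optimal worst-case constant is 2.

For such paths we also find the trade-off on the random hyperbolic disks of the game, assuming bounded node density and $\alpha>1/2$. If each of the $N$ nodes owns a link, and nodes may miss $f$ destinations on average, $1\le f\le cN$, then the least average degree is $1+\Theta(1/\sqrt f)$ in probability. When $1\ll f\ll N$, almost all degrees in the optimal networks equal one, and clustering vanishes.

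---

A network embedded in a geometric space is navigable if a message can find its destination by moving closer to it at every hop. Gulyás et al. [1] let each node buy as few links as possible subject to reaching everyone. The equilibria of this game are the sparsest fully navigable networks. For points spread uniformly over a hyperbolic disk, their analysis places the average degree between 1 and 4, and their simulations give 2.27, with power-law degrees and strong clustering.

The game charges an infinite penalty for a single missed destination. Yet the navigable real networks examined in [1] have success ratios between 81% and 89%. How much of the cost, and how much of the structure, is due to the last few destinations?

The cost of perfect navigation depends strongly on the space. In the plane, Delaunay graphs give average degree below 6 [2]. In $\mathbb R^n$ the standard bound is $2^{O(n)}$ [3], and in unrestricted dimension the worst case is $\Theta(\sqrt N)$ [4–6]. The closest work on imperfect navigation is by Avi and Musco [7]. They show, for any distance function, that average degree $4/\varepsilon$ gives every node a useful first hop towards a $1-\varepsilon$ fraction of destinations. They also observe that this does not ensure delivery. Waizer and Danieli [6] prove that the order $1/\varepsilon$ is necessary when the dimension grows with $N$. Conroy et al. [8] achieve out-degree two in Euclidean space, but with a modified search rule.

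Here we keep the requirement of progress at every hop and count delivered messages, as in [1]. For large point sets without ties in fixed dimension, we remove the dependence of the cost on both $\varepsilon$ and the dimension. We prove that the resulting constants are optimal, for greedy routing from dimension three on. We then determine, up to constant factors, how the cost of distance-decreasing paths on sparse random disks depends on the number of missed destinations.

## 1 Results

**Definitions.** Let $P$ be a set of $N$ points with distance $d$. We call $P$ *generic* if no point of $P$ is equidistant from two others. A network is a directed graph on $P$, and its cost is its average out-degree $\bar k$. The *coverage area* of a link $u\to v$ is
$$S(u,v)=\{w\in P: d(v,w)<d(u,w)\}.$$

We consider the two modes of transport discussed in [1].

- In *greedy routing*, a node forwards the message to its out-neighbour nearest to the destination. Routing fails if that neighbour is not strictly closer than the node itself.
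- In *downstream routing*, $u$ reaches $w$ if the distance to $w$ strictly decreases along some directed path from $u$ to $w$. This is the definition used in [9,10].

The *success ratio* is the fraction of ordered pairs $u\ne w$ such that $u$ reaches $w$. The two modes have the same fully navigable networks. They differ once failures are allowed.

**Arbitrary point sets.** Let $X$ be $\mathbb R^n$, $\mathbb S^n$ or $\mathbb H^n$.

**Theorem 1 (greedy routing).**

*(a) For every $\varepsilon>0$ and $N\ge N_0(n,\varepsilon)$, every generic $N$-point set in $X$ has a network with $\bar k\le3+\varepsilon$ and greedy success ratio at least $1-\varepsilon$.*

*(b) Let $n\ge3$. For every $\eta>0$ there are $\varepsilon>0$ and arbitrarily large generic sets in $X$ on which greedy success ratio at least $1-\varepsilon$ requires $\bar k\ge3-\eta$. For $n=2$ the same holds with $5/2$ in place of $3$.*

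Two links per node carry messages along chains to a few hubs, and the third delivers them from a hub. Part (b) shows that these two jobs cannot in general share links. With downstream routing they can.

**Theorem 2 (downstream routing).** *For the downstream success ratio, both parts of Theorem 1 hold with the constant $2$, in every dimension $n\ge1$.*

The proofs are in Appendices 1–3.

**Random hyperbolic disks.** As in [1], place $N$ independent points in a hyperbolic disk of radius $R$, with uniform angles and radial density $\alpha\sinh(\alpha r)/(\cosh\alpha R-1)$. We fix $\alpha>1/2$ and assume
$$N\le e^{\min(\alpha,1)R}.\tag{1}$$
This keeps the node density bounded, and it includes the usual scaling $R=2\ln N+O(1)$.

Let $\bar k(f)$ be the least cost of a network in which every node has an out-link and downstream routing fails for at most $fN$ ordered pairs. Thus $\bar k(0)$ is the cost of the equilibria of [1].

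**Theorem 3.** *For every $\xi>0$ there are $c,C>0$, depending only on $\alpha$ and $\xi$, with the following property. If $N$ is large, (1) holds and $1\le f\le cN$, then with probability at least $1-\xi$,*
$$1+\frac c{\sqrt f}\;\le\;\bar k(f)\;\le\;1+\frac C{\sqrt f}.$$

The square root comes from the length of monotone subsequences of random points (Appendices 4 and 5). Greedy routing cannot achieve the same saving (Appendix 6).

**Theorem 4.** *Under (1) there is $c=c(\alpha)>0$ such that, with probability tending to one, every network with all out-degrees positive and $\bar k\le1+c$ has greedy success ratio at most $1-c$.*

**Structure of the optimal networks.** Each failed pair can be repaired by one direct link, so $\bar k(f)\ge\bar k(0)-f$. The equilibria of [1] therefore remain asymptotically optimal when $f\to0$. The picture changes as soon as $f\to\infty$.

**Corollary 5.** *Assume (1), $f\to\infty$ and $f=o(N)$. With probability tending to one, in every network attaining $\bar k(f)$, all but $o(N)$ nodes have in-degree and out-degree one and lie in no triangle.*

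*Proof.* By Theorem 3 there are $N+M$ links with $M=o(N)$. The number $z$ of nodes without an in-link is $O(f)$. Nodes of out-degree above one own at most $2M$ links, and nodes of in-degree above one receive at most $2(M+z)$. So for all but $o(N)$ nodes, the node and its neighbours have both degrees equal to one. If such a node lies in a triangle, that triangle is an isolated cycle and the node misses $N-3$ destinations. There are $O(f)$ such nodes. ∎

These optimal networks are themselves Nash equilibria, of the game in which each node insists only on the destinations it currently reaches. Indeed, a node that kept all its destinations with fewer links could still relay every message it relayed before, contradicting optimality.

## 2 Discussion

The lower bound $\bar k\ge1$ of [1] is asymptotically attained with downstream success ratio $1-f/N$, however slowly $f$ grows. Under downstream routing, then, economy of links explains clustering only if nodes insist on reaching all but a bounded number of destinations on average. Theorem 4 shows that our argument for this conclusion does not extend to greedy routing.

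The results have limitations. They concern directed links and average degree, and our networks contain hubs of large degree. Success is averaged over sources, so a few sources may do badly. Our threshold $N_0$ is exponential in a power of $1/\varepsilon$ in Theorem 1, and larger in Theorem 2, so the constructions identify limits rather than practical designs. Finally, for greedy routing in dimension two we only place the worst-case constant between $5/2$ and $3$.

## 3 Methods

**Changing the geometry.** Routing depends only on comparisons of distances. A horosphere and a sphere in $\mathbb H^{n+1}$ reproduce the comparisons of $\mathbb R^n$ and $\mathbb S^n$, so it suffices to prove upper bounds in hyperbolic space. A generic Euclidean set keeps its comparisons when shrunk and placed in $\mathbb S^n$ or $\mathbb H^n$ by the exponential map. So it suffices to give Euclidean lower bounds.

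**Combinatorial tools.** We use the theorems of Ramsey, Erdős–Szekeres [11] and Dilworth [12]. We also use Haussler's packing theorem [13]: for a family of subsets of an $N$-set with VC dimension at most $v$, there are at most $e(v+1)(2e/\delta)^v$ sets such that each member of the family differs from one of them in at most $\delta N$ elements.

Lemma 6 below adapts the classical colouring argument for nearly straight configurations [14], with coverage areas in place of directions. Random hubs are used as in [4,5]. The bound on antichains is the usual first-moment bound for monotone subsequences [15].

**Voronoi diagrams.** The Voronoi cells of $s$ sites in $\mathbb H^2$ are convex in the Klein model. Their adjacency graph, the Delaunay graph, is planar and has at most $3s$ edges. Each cell is the intersection of the half-planes defined by its neighbours. Hence every site that is not nearest to a point $w$ has a Delaunay neighbour strictly closer to $w$, as in [2].

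**Disk coordinates.** We call $t_u=R-r_u$ the *depth* of $u$. *Layer $j$* consists of the depths in $[j,j+1)$. Depth has density at most $Ce^{-\alpha t}$, and layer $j$ has probability at least $ce^{-\alpha j}$ if $j+1\le R$. Here and below $c,C$ are positive constants that may change from line to line. By (1), the expected number of nodes per unit area is bounded. Points at angular distance $\theta$ satisfy
$$\cosh d(u,w)=\cosh(r_u-r_w)+2\sinh r_u\sinh r_w\sin^2(\theta/2).\tag{2}$$

## Appendix 1 – Three links per node suffice

Call a sequence $u_1,\dots,u_k$ *monotone for $w$* if $d(u_i,w)$ is strictly monotone in $i$.

**Lemma 6.** *Given $n,k,\delta$, there is $L_0$ such that, for every generic $P\subset\mathbb H^n$, every sequence of $L_0$ distinct points of $P$ has a $k$-term subsequence that is monotone for all but $\delta N$ points of $P$.*

*Proof.* In the hyperboloid model, coverage areas are cut out by linear half-spaces of $\mathbb R^{n+1}$. So they have VC dimension at most $n+1$. Choose sets $T_1,\dots,T_q$, with $q$ bounded independently of $P$, that approximate them to within $\delta N/k$ elements. Colour each pair $(u,v)$, with $u$ before $v$, by the index of a set approximating $S(u,v)$.

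Label each term by the vector giving, for each colour, the number of terms in the longest forward path of that colour ending there. If $(u,v)$ has colour $i$, then $v$ has the larger $i$th coordinate, so all labels differ. Hence $L_0=(k-1)^q+1$ terms contain a path $u_1,\dots,u_k$ of a single colour $i$.

Outside the $k-1$ sets $S(u_j,u_{j+1})\triangle T_i$, a point belongs to all the areas $S(u_j,u_{j+1})$ or to none. By genericity, the path is monotone for it. ∎

*Proof of Theorem 1(a).* Assume $\varepsilon<1$. Put $\delta=\varepsilon/4$ and $m=\lceil1/\delta\rceil$, and fix an integer $k\ge4m/\delta$. Extract disjoint sequences as in Lemma 6, called *chains*, until fewer than $L_0$ points remain. Choose $m$ chains uniformly at random. Their $2m$ ends are the *hubs*, and the other chains are *ordinary*. Let $h(w)$ be the hub nearest to $w$.

Call a pair $(u,w)$ *regular* if $u$ lies on an ordinary chain that is monotone for $w$, and $h(w)$ is closer to $w$ than both ends of that chain.

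For fixed $w$, rank the chains by the distance from $w$ to their nearer end. In expectation, at most a fraction $1/(m+1)$ of them precede the first chosen chain. So the expected number of irregular pairs is at most
$$(L_0+mk)N+\delta N^2+\frac{N^2}{m+1}\le3\delta N^2\tag{3}$$
for large $N$. Fix a choice of hubs meeting this bound.

Link each interior node of an ordinary chain to its two chain neighbours, and link both ends to all hubs. Link $h(w)$ to $w$ for every non-hub $w$. This uses at most $2N+4mN/k+N\le(3+\delta)N$ links.

For a regular pair, greedy routing follows the chain to an end, moves to $h(w)$, and then to $w$. The failure ratio is at most $3\delta N/(N-1)\le\varepsilon$. ∎

## Appendix 2 – Three links per node are necessary

We place small clusters along a line, as in the example of [7, Lemma 4]. We add groups of destinations that force two links out of the cluster from almost every node.

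Fix integers $b\ge2$ and $K\ge1$. Let $g$ be any positive integer and put $L=Kg$. In $\mathbb R^3$, let $e$ be the vertical unit vector and let $\mu_1,\dots,\mu_b$ be distinct horizontal unit vectors.

Choose centres $c_t$ very close to $(t/L)e$, for $1\le t\le L$. For each $i$ and each sign, choose a set $B_i^\pm$ of $g$ *probes* very close to $\mu_i\pm10e$. Make these choices so that no centre is equidistant from two other chosen points, and
$$\langle\mu_i-\mu_j,\,c_t-c_s\rangle\ne0\qquad(i\ne j,\ s\ne t).$$
The set $P$ consists of the probes and the clusters $C_t=\{c_t+\lambda\mu_i:1\le i\le b\}$. Thus $N=b(K+2)g$. For small $\lambda>0$ it has three properties.

1. Let $u=c_t+\lambda\mu_i$. A point closer than $u$ to a member of $B_i^+$ is an upper probe or lies in a higher cluster. For $B_i^-$, it is a lower probe or lies in a lower cluster.
2. Of any two points outside a cluster, the same one is closer to all members of that cluster.
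3. Each member of a cluster is closer to every other member than to any outside point.

Comparisons between two members of one cluster follow from
$$|c_s+\lambda\mu_i-w|^2-|c_s+\lambda\mu_j-w|^2=-2\lambda\langle\mu_i-\mu_j,\,w-c_s\rangle.$$
All other comparisons follow by continuity at $\lambda=0$. The inequalities are strict, so a final perturbation makes $P$ generic.

Suppose greedy routing fails for at most $\varepsilon N^2$ pairs. Then all but $\varepsilon N^2/g$ cluster nodes $c_t+\lambda\mu_i$ reach a member of each of $B_i^+$ and $B_i^-$. By property 1, each of them has one link leaving its cluster upwards and one leaving it downwards. *Mark* two such links at each of these nodes.

Some probe $s$ misses at most $\varepsilon N^2/g$ destinations. Suppose it reaches $a_t\ge1$ members of $C_t$. By property 2, the routes from $s$ to these members coincide up to the first node $x$ that has a link into $C_t$. By property 3, they then enter $C_t$ and stay there. Their last links are $a_t$ distinct links into $C_t$, each starting at $x$ or inside $C_t$. At most one of them is marked.

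The number of links is therefore at least
$$2\Big(bL-\frac{\varepsilon N^2}g\Big)+\sum_t(a_t-1)\;\ge\;N\left[\Big(3-\frac1b\Big)\frac K{K+2}-3\varepsilon b(K+2)\right].$$
Take $b$ and $K$ large, and then $\varepsilon$ small. In $\mathbb R^2$ the same construction works with $b=2$ and gives $5/2$. This proves Theorem 1(b). ∎

## Appendix 3 – Two links per node for downstream routing

**Lower bound.** Take a generic set on a line. A node with fewer than two links misses all points on one side of it. At most $2\sqrt\varepsilon N+2$ nodes have fewer than $\sqrt\varepsilon N$ points on some side. At most $\sqrt\varepsilon N$ nodes can miss $\sqrt\varepsilon N$ destinations. Hence $\bar k\ge2-6\sqrt\varepsilon-4/N$.

**Upper bound.** We work in the half-space model of $\mathbb H^n$, with height coordinate $y$:
$$\cosh d(u,v)=1+\frac{|u-v|^2}{2y_uy_v}.\tag{4}$$

**Lemma 7.** *Suppose $h\notin U$ and $d(u,u')\ge\max\{d(h,u),d(h,u')\}$ for all distinct $u,u'\in U$. Then $\sum_{u\in U}|S(h,u)|\le3^nN$.*

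*Proof.* Fix $w\ne h$. The ball about $w$ through $h$ lies in a horoball with $h$ on its boundary. Move this horoball to $\{y\ge1\}$ by an isometry. If $u,u'\in U$ lie in it, (4) gives $|u-u'|\ge\max\{|u-h|,|u'-h|\}$. So $u$ and $u'$ subtend a Euclidean angle of at least $60^\circ$ at $h$, and there are at most $3^n$ such points. Sum over $w$. ∎

Call a sequence *approaching* if $d(u_j,u_l)<d(u_i,u_l)$ whenever $i<j\le l$. By (4), this holds if every coordinate is monotone along the sequence and $y$ is nondecreasing. Repeated use of the Erdős–Szekeres theorem therefore finds a long approaching sequence in any large set.

By Ramsey's theorem for triples, it has a long subsequence of one of two kinds. A *path-like* sequence is also approaching when reversed. A *star-like* sequence has $d(u_l,u_i)<d(u_j,u_i)$ for all $i<j<l$. Both properties pass to subsequences.

After increasing $L_0$, we may thus assume that every chain in Appendix 1 is of one of these kinds. Take $\delta=\varepsilon/7$, $m=\lceil1/\delta\rceil$ and $k$ large in terms of $\delta$ and $n$. Choose hubs satisfying (3).

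Link the hubs to one another. Link each end $u$ of an ordinary chain to all hubs, and add $h(u)\to u$. Treat the interiors of the ordinary chains as follows.

*Star-like chains.* For each interior node $u$, add $u\to u_k$ and $h(u)\to u$. For $i<j<k$ we have $d(u_i,u_j)>d(u_i,u_k)>d(u_j,u_k)$. By Lemma 7 with $h=u_k$, the links $u\to u_k$ fail to make progress for at most $3^nN$ source–destination pairs per chain.

*Path-like chains.* Call an interior node $u$ *remote* if $|S(h,u)|\le\delta N$ for some hub $h$. In that case add $u\to h$ and $h(u)\to u$. Join the remaining nodes of the chain, including its ends, in order and in both directions.

Then, for each hub $h$, scan the non-remote interior nodes in order of increasing distance from $h$. Declare $u$ an *entry* unless an earlier entry is closer to $u$ than $h$ is. The entries satisfy the hypothesis of Lemma 7 and are not remote, so there are at most $3^n/\delta$ of them. Link $h$ to its entries.

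Each chain accounts for at most $2k+4m+2+2m3^n/\delta$ links. So $\bar k\le2+\varepsilon$ for large $k$ and $N$.

Every node $w$ of an ordinary chain is reached from $h(w)$. The path is either a direct link, or passes through an entry and along a sequence that is approaching in both directions. For a regular pair $(u,w)$, the source has a path to $h(w)$, downstream for $w$, through a chain end or another hub. The only exceptions arise when a remote or star-like source makes no progress on its first link. The number of failed pairs is thus at most
$$3\delta N^2+\delta N^2+3^nN^2/k+(L_0+mk)N\le6\delta N^2.$$
This proves Theorem 2. ∎

## Appendix 4 – The lower bound on the random disk

Put $\theta_0=Af/N$ and $\eta=a/\sqrt f$. Call a node $u$ *typical* if:

1. $\tau\le t_u\le T$;
2. on each side of $u$, more than $10f$ nodes of depth below $\tau$ lie within angle $\theta_0$;
3. no other node within angle $4\eta\theta_0$ of $u$ has depth in $[t_u,t_u+\eta]$.

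Choose the constants $\tau$ small and $T$ large, then $A$ large, then $a\le1/4$ small. Take $f\le cN$ with $c\le1/100$ so small that $\theta_0\le\pi/4$.

Each condition then fails with probability at most $\xi/120$. For condition 2, apply Chebyshev's inequality to a binomial variable with mean of order $Af$. For condition 3, the expected number of offending nodes is $O(N\eta^2\theta_0)=O(Aa^2)$.

By Markov's inequality and the Glivenko–Cantelli theorem, two things hold with probability at least $1-\xi/2$. At least $0.9N$ nodes are typical, and every half-disk bounded by a diameter contains at most $0.6N$ nodes.

Consider a network admissible for $\bar k(f)$, with $N+M$ links. Call a node *good* if it misses at most $10f$ destinations. At least $0.9N$ nodes are good.

**Claim.** *If a good typical node $u$ has the single link $u\to v$, and $t_v>t_u$, then $t_v>t_u+\eta$.*

Otherwise, by condition 3, $v$ is at angle more than $4\eta\theta_0$ from $u$. Let $w$ be one of the nodes of condition 2 on the side away from $v$, at angle $\theta\le\theta_0$ from $u$. Its angle $\theta'$ from $v$ is at least $\theta+4\eta\theta_0$.

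The derivative of $\ln\sin(x/2)$ is at least $\pi/(4x)$ on $(0,\pi/2]$, so $\sin(\theta'/2)>e^\eta\sin(\theta/2)$. Also $\sinh r_u\le e^{2\eta}\sinh r_v$ and $r_v<r_u<r_w$. By (2), $d(v,w)>d(u,w)$. Thus $u$ misses more than $10f$ nodes, a contradiction. This proves the claim.

At most $M$ nodes *branch*, meaning that they have several links, and together they own at most $2M$ links. Fix a good source $s$. Start at $s$, or at the head of a link leaving a branching node, and follow the unique links, stopping before a branching or repeated node. This gives at most $2M+1$ *runs*. They contain all non-branching nodes reached by $s$.

Along a run, depth increases from the first good node on. To see this, suppose that $x\to x'$ is an outward step at or after a good node. The half-plane of points closer to $x'$ than to $x$ avoids the centre, so it lies on one side of a diameter. Hence $|S(x,x')|\le0.6N$. Let $u$ be the last good node up to and including $x$. Then $u$ reaches only nodes of $S(x,x')$ and the non-good nodes following it up to $x$. These are at most $0.7N$ nodes, so $u$ is not good, a contradiction.

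By the claim, a run contains at most $T/\eta+1$ good typical nodes. Hence
$$0.8N-10f-M\le(2M+1)(T/\eta+1),$$
which gives $M\ge cN/\sqrt f$ for large $N$. ∎

## Appendix 5 – The construction on the random disk

For $2\le F\le N/100$ we build a network with all out-degrees positive and at most $N+Y$ links, where $Y\ge0$ and
$$\mathbb E\,Y\le CN/\sqrt F,\qquad\mathbb E(\text{failed pairs})\le CFN.\tag{5}$$
The upper bound of Theorem 3 follows from Markov's inequality, with $F$ a small multiple of $f$. If this would make $F<2$, then $f$ is bounded and the Delaunay graph suffices.

**The backbone.** Let $\beta=(\alpha-\frac12)/2$. Put each node of layer $j$ into a set $Q$ independently, with probability $p_j=\min(1,e^{\beta j}/F)$. Then
$$\mathbb E\sum_{q\in Q}e^{t_q/2}\le CN/F.\tag{6}$$
If $Q$ is empty, use any cycle through all nodes. This contributes at most $N^2e^{-N/F}\le FN$ expected failures. Otherwise, link Delaunay neighbours of $Q$ in both directions.

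For $w\notin Q$ in layer $j$, let $q(w)$ be the nearest backbone node, and put
$$D=\lfloor d(w,q(w))\rfloor,\qquad\rho=e^{(D+j)/2-R}\le1.$$
By (2), points of layers $j$ and $j'\le j$ at angle at most $\rho$ satisfy
$$\cosh d\le\cosh(j-j'+1)+e^D/8<\cosh D\quad\text{if }D\ge j-j'+2.\tag{7}$$

Fix $j<\ln F$, a value of $D$, and an arc of angular width $\rho$. Suppose a point of layer $j$ over this arc is at distance at least $D$ from $Q$. If $D\le j+1$, then $\rho\le2F/N$ by (1). If $D\ge j+2$, then by (7) no backbone node of layer 0 lies over the arc. In both cases the event has probability at most
$$C\exp(-c\rho N/F).\tag{8}$$
This remains true if up to two nodes are fixed or removed.

**The chains.** Each node outside $Q$ with $D<2$ or $j\ge\ln F$ forms a chain by itself. By bounded density and (6), the expected number of these nodes is at most $CN/F+CNF^{-\alpha}\le CN/\sqrt F$.

Now fix $q\in Q$, $j<\ln F$ and $2\le D\le2R-j$. The points of layer $j$ within distance $D+1$ of $q$ span an angle of at most $C\rho e^{t_q/2}$. For $r_q\ge1$ this follows from (2). For $r_q<1$, such points exist only if $D\ge R-j-3$, and then $\rho e^{t_q/2}\ge c$.

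Cover this angle by at most $Ce^{t_q/2}$ arcs of width $\rho$. Assign each node with parameters $(q,j,D)$ to one arc containing its angle. The nodes assigned to the same arc form a *group*. Writing $\phi$ for the angle, order each group by
$$u\prec v\iff0<\phi_v-\phi_u<\rho\,(t_v-t_u),$$
and split it into as few chains as possible.

In the coordinates $x=\phi/\rho$ and $t-x$, this is the coordinatewise order. The part of layer $j$ over the arc fits in a rectangle of area 2, on which each node has density at most $C\rho e^{-\alpha j}$. Given $q$, the size $Z$ of the largest antichain among the other nodes in this part therefore satisfies
$$\Pr(Z\ge i)\le\frac{\lambda^i}{(i!)^2},\qquad\lambda=CN\rho e^{-\alpha j}.$$
The bound is at most $4^{-i}$ for $i\ge2e\sqrt\lambda$, and at most $\lambda/(i!)^2$ if $\lambda<1$. Hence $\mathbb EZ^2\le C\lambda$ for all $\lambda$.

The group is empty unless the event in (8) occurs. By Dilworth's theorem and the Cauchy–Schwarz inequality, its expected number of chains, given $q$, is at most
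$$C\sqrt{N\rho}\;e^{-\alpha j/2}\exp(-c\rho N/F).$$
As $D$ varies, $\rho$ runs through a geometric progression, so the sum over $D$ and $j$ is at most $C\sqrt F$. Multiplying by the number of arcs and using (6) gives at most $CN/\sqrt F$ chains in expectation.

**The links.** Link each chain node to its successor. Link the last node of a chain in layer $j$ to the backbone node of layer $j+2$ nearest in angle, or to any backbone node if there is none. Link the common nearest backbone node of each chain to its first node. Taking $Y$ to be $6|Q|$ plus the number of chains proves the first half of (5).

Every backbone node reaches every destination $w$. Delaunay links lead downstream to the backbone node nearest to $w$. If $w\notin Q$, the first node of its chain is closer still: it is $w$ itself, or (7) applies with $j'=j$. Along the chain, both terms of (2) then decrease until $w$ is reached.

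**The failures.** It remains to bring sources to the backbone. Let $u\notin Q$ lie in layer $j$. Let $\Delta$ be its angle to the nearest backbone node of layer $j+2$, with $\Delta=\pi$ if there is none. Put $\rho'=\rho$ if $j<\ln F$ and $\rho'=0$ otherwise, and let $\sigma=\rho'+\Delta$.

If layer $j+2$ contains a backbone node, interpolate the path from $u$ to $Q$ linearly in $(r,\phi)$. On this curve $r$ decreases, $|d\phi|\le\sigma|dr|$ and $r\ge R-j-3$. The curve stays within angle $2\sigma$ of $u$.

Let $H$ be the hyperbolic cosine of the distance from $(r,\phi)$ to $w$, and let $\theta$ be their angular distance. Then
$$\partial_rH\ge\sinh r_w\cosh r\,(\tanh r-\cos\theta),\qquad|\partial_\phi H|\le\theta\sinh r_w\cosh r.$$
Since $\tanh r-\cos\theta\ge\theta^2/5-2e^{-2r}$, the distance decreases along the curve whenever $\theta>\max(10\sigma,5e^{-r})$. So $u$ reaches every node whose angle from $u$ exceeds
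$$\Theta=12\sigma+5e^{j+3-R}.$$
If layer $j+2$ contains no backbone node, this statement is vacuous.

Recompute $\Theta$ with the destination $w$ removed, taking $\rho'=1$ if this empties $Q$. The result is no smaller, and it is independent of the angle of $w$. Given the position of $u$, we have $\mathbb E\rho'\le CF/N$ by (8). Since $u\notin Q$ forces $p_j<1$, we also have
$$\mathbb E\Delta\le\frac C{Ne^{-\alpha j}p_j}=\frac{CFe^{(\alpha-\beta)j}}N.$$
For $j+3\le R$ this holds because each other node is a backbone node of layer $j+2$ with probability at least $ce^{-\alpha j}p_j$, and has a uniform angle. For $j+3>R$ it follows from (1) and $\Delta\le\pi$.

The expected number of failures is therefore at most
$$CN^2\sum_je^{-\alpha j}\left(\frac FN+\frac{Fe^{(\alpha-\beta)j}}N+e^{j-R}\right),$$
where the sum runs over $0\le j\le R$ with $j<(\ln F)/\beta$. The first two terms contribute $O(FN)$. By (1), $Ne^{-\alpha j+j-R}\le1$ for $0\le j\le R$, so the third contributes $O(N\ln F)$. This proves (5) and completes Theorem 3. ∎

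## Appendix 6 – Greedy routing on the random disk

Divide the disk into $\lfloor N/K\rfloor$ equal sectors, of angle $30\omega$, where $K$ is a large constant. A *sextuple* consists of nodes $a_i,b_i$, $i=0,1,2$, of one sector, placed as follows:

- $a_i$ is in layer 0, with angle in $[10i\omega,(10i+1)\omega]$;
- $b_i$ is in layer 8, with angle in $[(10i+2)\omega,(10i+3)\omega]$.

Here angles are measured from the edge of the sector. Each sector contains a sextuple with probability bounded below. Moving one node changes the number of such sectors by at most one, so this number has variance $O(N)$. With probability tending to one it is at least $c_1N$, for some $c_1>0$. Choose one sextuple in each such sector.

For large $K$ and $N$, (1) and (2) show that within a sextuple $\cosh d(u,w)$ equals $e^{2R-t_u-t_w}\theta^2/8$ up to a factor $1.01$. Since $23^2<e^7/2$ and $3^2<7^2/(2e)$, two facts follow:

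1. every $b_i$ is closer than every $a_j$ to any third member;
2. $a_i$ is closer to $b_i$ than any other $a_j$ is.

No ordering of a sextuple is approaching in the sense of Appendix 3. In such an ordering, by fact 1, every $a_j$ that is not last would precede all the $b_i$. Some $a_i,a_j,b_i$ would then occur in this order, contradicting fact 2.

Now take a network with all out-degrees positive and at most $(1+c)N$ links. The Voronoi diagrams of the out-neighbourhoods of its branching nodes have at most $6cN$ edges in total, each lying on a geodesic.

Along a geodesic, $\cosh r=\cosh r_0\cosh s$, where $s$ is arc length from the point nearest the centre. So a geodesic meets the annulus of depth at most 9 in at most two segments of bounded length. Each spans an angle $O(e^{-R})=O(1/N)$, and hence meets $O(1)$ sectors. For small $c$, at least $c_1N/2$ sextuples therefore lie within a single cell of every diagram.

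For such a sextuple, every node has one out-neighbour that is nearest to all six members. The six greedy routes from any source are thus initial segments of one walk. If all six succeeded, this walk would visit the sextuple in an approaching order, which is impossible. So every source misses at least $c_1N/2$ destinations. This proves Theorem 4. ∎

## References

1. A. Gulyás, J. J. Bíró, A. Kőrösi, G. Rétvári, D. Krioukov. Navigable networks as Nash equilibria of navigation games. *Nat. Commun.* 6, 7651 (2015).
2. P. Bose, P. Morin. Online routing in triangulations. *SIAM J. Comput.* 33, 937–951 (2004).
3. S. Arya, D. M. Mount. Approximate nearest neighbor queries in fixed dimensions. *SODA* (1993).
4. H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Navigable graphs for high-dimensional nearest neighbor search: constructions and limits. *NeurIPS* (2024).
5. A. Conway et al. Efficiently constructing sparse navigable graphs. arXiv:2507.13296.
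6. T. Waizer, Y. Danieli. The price of almost navigability. arXiv:2609.02498.
7. P. Avi, C. Musco. Almost navigable graphs. arXiv:2607.14564.
8. J. Conroy, M. Daneshvaramoli, C. Musco, C. Musco, J. Spalding-Jamieson. Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667.
9. C. H. Papadimitriou, D. Ratajczak. On a conjecture related to geometric routing. *Theor. Comput. Sci.* 344, 3–14 (2005).
10. P. Lenzner, P. Machaira. Greedy routing reachability games. arXiv:2601.23126.
11. P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compos. Math.* 2, 463–470 (1935).
12. R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. Math.* 51, 161–166 (1950).
13. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 217–232 (1995).
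14. P. Erdős, Z. Füredi. The greatest angle among $n$ points in the $d$-dimensional Euclidean space. *Ann. Discrete Math.* 17, 275–283 (1983).
15. J. M. Hammersley. A few seedlings of research. *Proc. Sixth Berkeley Symp.* 1, 345–394 (1972).
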